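# Hidden Style Dependence: Sharp Leakage Exponents for Convex Lipschitz Outcomes with Independent Gaussian Style

Claude

*Autonomous unpublished manuscript*

**Abstract**

Content–style methods often check that style alone does not predict an outcome and conclude that content is sufficient. Model-assisted Semantic Inference (MaSI) uses this step to control a covariance omitted from its confidence interval, but proves it only for additive outcomes. We determine how far the step extends to convex 1-Lipschitz regression functions, when content has a log-concave density on $\mathbb R^r$ and style is an independent standard Gaussian vector of any dimension. Suppose that style alone explains variance at most $\varepsilon$. For $r\ge5$, the worst-case variance missed by content has order $\varepsilon^{4/(r+4)}$. For $r\le4$, it has order $\sqrt\varepsilon$ up to logarithms. If content is uniform on a convex body, the exact order is $\sqrt\varepsilon$ for $r\le3$ and $\sqrt{\varepsilon\log(1/\varepsilon)}$ for $r=4$. For standard Gaussian content of growing rank, the missed variance vanishes uniformly exactly when $\log(1/\varepsilon)/\log(r+1)\to\infty$. For $r\ge5$ and unit noise variance, the worst-case limiting undercoverage of MaSI's interval with known nuisance functions has order $\varepsilon^{2/(r+4)}$.

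**Keywords:** content–style representations; Sobol' indices; convex functions; Gaussian inequalities; interval coverage

## 1 Introduction

A representation that separates content from style raises two questions about an outcome. *Marginal leakage* $J$ is the variance that style explains on its own. *Conditional leakage* $K$ is the variance that style explains once content is known. A training constraint can penalize $J$, but sufficiency of content is a statement about $K$. We ask how large $K$ can be when $J$ is small.

The question comes from MaSI (Anonymous, 2026), whose variance estimator omits a covariance controlled by $\sqrt K$. Proposition C.4 of that paper bounds $K$ by a multiple of $J$ for additive regression functions under a visibility condition. Remark C.2 gives XOR and suppressor examples with $J=0<K$. For other outcomes, Proposition C.5 assumes a bridge $K\le C_{\rm leak}J+\eta$ with vanishing $\eta$. Convex outcomes are a natural class to examine next. They allow interactions of every order, as in a severity score that is the maximum of several linear scores, and convexity does not depend on the basis of the embedding.

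In sensitivity analysis, $J$ and $K$ are the unnormalized first-order and total indices of a group of inputs (Sobol', 1993; Homma & Saltelli, 1996). The usual upper bounds on total indices use derivatives (Lamboni et al., 2013). For convex functions of Gaussian vectors, Hu (1997) proved a covariance inequality, which De et al. (2020) made quantitative. The closest question that we know is in De et al. (2021). They show that a direction of zero influence is irrelevant to a symmetric convex set, and conjecture a dimension-free robust version. Their question has one style direction and unrestricted content rank. Ours has unrestricted style dimension, and we know of no earlier rate for it.

The main difficulty is that different regions of content space can use different style directions, so that averaging over content hides the dependence. Convexity limits how many such regions there can be. The regions may be very thin, however, and the dependence may be carried by rare style values. We handle their shapes with Macbeath regions (Ewald et al., 1970; Bárány & Larman, 1988), and rare values with the lower-tail inequality of Paouris & Valettas (2018).

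We make three contributions, all for convex Lipschitz outcomes with log-concave content and independent Gaussian style. First, we prove that the optimal exponent relating $K$ to $J$ is $\min\{1/2,4/(r+4)\}$, with constants independent of the style dimension. Second, for Gaussian content we characterize how small $J$ must be when the rank grows. Third, we transfer the examples to the coverage of MaSI's interval with known nuisance functions.

## 2 Problem Setup

Write the encoded text as $X=(C,S)$, with content $C\in\mathbb R^r$, $r\ge1$, and style $S\in\mathbb R^s$. Let $f(C,S)=\mathbb E(Y\mid X)$.

**Assumption A (independent style and convex outcome).** The law $\nu$ of $C$ has a log-concave density $p$. The vector $S\sim N(0,I_s)$ is independent of $C$. The function $f:\mathbb R^{r+s}\to\mathbb R$ is jointly convex and 1-Lipschitz.

Put $\phi(c)=\mathbb Ef(c,S)$ and $R=f(C,S)-\phi(C)$. The two leakages are
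$$J=\operatorname{Var}\{\mathbb E(f\mid S)\},\qquad K=\mathbb ER^2 .$$
For $0<\varepsilon\le1$, we study
$$\mathcal K_\nu(\varepsilon)=\sup\{K:\ J\le\varepsilon\},$$
where the supremum runs over all $s$ and all $f$ satisfying Assumption A. With $L=\log(e/\varepsilon)$, define
$$\omega_r(\varepsilon)=\begin{cases}\sqrt\varepsilon,&r\le3,\\ \sqrt{\varepsilon L},&r=4,\\ \varepsilon^{4/(r+4)},&r\ge5.\end{cases}$$
Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$ and $\nu$. We write $B_a$ for the Euclidean ball of radius $a$ about the origin.

## 3 Convex Outcomes That Hide Style Dependence

Each construction is a maximum of affine functions of $(c,z)$ and is therefore convex. The first two perturb
$$\phi_0(c)=\max_{|u|\le1}\{\langle u,c\rangle-|u|^2/2\},$$
which equals $|c|^2/2$ on $B_1$.

### 3.1 One Style Coordinate per Cell

Let $u_1,\dots,u_s$ enumerate $\delta\mathbb Z^r\cap B_{1/2}$, and set $\ell_j(c)=\langle u_j,c\rangle-|u_j|^2/2$. Define
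$$f(c,z)=\max\Big\{\phi_0(c),\ \max_j\,[\ell_j(c)+\delta^2z_j]\Big\}.\tag{1}$$
Each style coordinate moves the outcome by about $\delta^2$ on a cell of volume about $\delta^r$. This gives $K\gtrsim\delta^4$ and $J\lesssim\delta^{r+4}$.

### 3.2 Mean-zero Perturbations

For smooth bumps $\psi_Q$ with $\int\psi_Q\,d\nu=0$, define
$$f(c,z)=\max_{|u|\le1}\{\langle u,c\rangle-|u|^2/2+V_z(u)\},\qquad V_z=a\sum_Qz_Q\psi_Q.\tag{2}$$
The term of order $a$ disappears on averaging over content, so $K$ has order $a^2$ while $J$ has order $a^4$. At rank four, bumps at all dyadic scales contribute equally, which produces the logarithm.

### 3.3 Tensor Perturbations

For an even integer $d\ge2$ and $z\in(\mathbb R^r)^{\otimes d}$, define
$$f(c,z)=\max_{|u|\le1}\{\langle u,c\rangle-\sqrt r\,|u|^2+a\langle z,u^{\otimes d}\rangle\}.\tag{3}$$
For Gaussian content and a suitable $a=a(d)$, this keeps $K$ bounded away from zero while $J=O(r^{-d/2})$.

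## 4 Theoretical Guarantees

Theorems 1–2 treat fixed rank, Theorem 3 treats growing rank, and Theorem 4 concerns coverage. Appendices B–E contain the proofs.

### 4.1 The Bridge at Fixed Content Rank

**Theorem 1 (Marginal-to-conditional bridge).** *Under Assumption A, if $r\ge5$ or $\nu$ is uniform on a convex body, then*
$$\mathcal K_\nu(\varepsilon)\lesssim\omega_r(\varepsilon).$$
*In the remaining cases, $\mathcal K_\nu(\varepsilon)\lesssim\sqrt\varepsilon\,L^{2r+4}$.*

**Theorem 2 (Matching examples).** *For every $\nu$ in Assumption A and every $\varepsilon\in(0,1]$, there are $s$ and $f$ satisfying that assumption with*
$$J\le\varepsilon,\qquad \mathbb E|R|\gtrsim\sqrt{\omega_r(\varepsilon)},\qquad \mathbb E|\phi(C)-\operatorname{med}\phi(C)|\gtrsim1 .$$
*In particular, $\mathcal K_\nu(\varepsilon)\gtrsim\omega_r(\varepsilon)$.*

Thus small marginal leakage does force small conditional leakage in this class. However, no fixed $C_{\rm leak}$ makes $K\le C_{\rm leak}J+\eta$ hold uniformly with arbitrarily small $\eta$. For $r\ge5$ and large $C_{\rm leak}$, maximizing $\mathcal K_\nu(\varepsilon)-C_{\rm leak}\varepsilon$ shows that the least admissible $\eta$ has order $C_{\rm leak}^{-4/r}$.

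### 4.2 Growing Content Rank

**Theorem 3 (Rank threshold).** *Under Assumption A with $\nu=\gamma_r=N(0,I_r)$, there is an absolute constant $\kappa$ such that*
$$\mathcal K_{\gamma_r}(\varepsilon)\le\kappa\,\frac{\log(r+1)}{\log(e/\varepsilon)}.$$
*Moreover, $\mathcal K_{\gamma_{r_n}}(\varepsilon_n)\to0$ if and only if $\log(1/\varepsilon_n)/\log(r_n+1)\to\infty$.*

### 4.3 Coverage of the Additive Interval

Consider MaSI with known nuisance functions. A generator receives $X$, but not $Y$, and returns a fixed number $m$ of texts with contents $\widetilde C_1,\dots,\widetilde C_m$. Assume that $\nu$ has a density $w$ with respect to their average law. Each source contributes
$$A=\frac1m\sum_{i=1}^m w(\widetilde C_i)\phi(\widetilde C_i),\qquad B=Y-\phi(C),$$
and we require $\mathbb EA^2<\infty$. The *additive interval* for $\mathbb EY$ is the level-$(1-\alpha)$ Wald interval centered at the mean of $A+B$ over i.i.d. sources. It estimates the variance by the sum of the sample variances of $A$ and $B$.

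Let $\mathcal U_\nu(\varepsilon)$ be the supremum of $1-\alpha$ minus its limiting coverage. The supremum runs over these generators and over outcomes satisfying Assumption A, $J\le\varepsilon$ and $\operatorname{Var}(Y\mid X)=1$.

**Theorem 4 (Worst-case undercoverage).** *With constants that may also depend on $\alpha\in(0,1)$,*
$$\sqrt{\omega_r(\varepsilon)}\lesssim\mathcal U_\nu(\varepsilon)\lesssim\sqrt{\mathcal K_\nu(\varepsilon)}.$$
*The lower bound holds already for generators with $w\equiv1$. In particular, $\mathcal U_\nu(\varepsilon)\asymp\varepsilon^{2/(r+4)}$ for $r\ge5$.*

At the rank $r=5$ used in MaSI's experiments, this order is $\varepsilon^{2/9}$. Using the sample variance of $A+B$ removes this source of undercoverage.

## 5 Conclusion and Discussion

Under Assumption A, convexity can replace additivity, and the cost depends on the content rank but not on the style dimension. Below rank four, cancellation of first-order effects determines the exponent. Above rank four, it is determined by the number of cells that can carry separate style directions. The same count underlies the rate $n^{-4/(r+4)}$ in convex regression (see Han & Wellner, 2016).

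The assumptions matter. The suppressor example of Anonymous (2026) is linear, so independence cannot simply be dropped. The style law cannot be arbitrary either: if $S$ is a fair sign and $C\sim N(0,1)$, then $f=|C+S|$ has $J=0<K$. Our $J$ refers to the best unrestricted predictor from style, so the upper bounds do not cover a linear-probe surrogate.

Two gaps remain. We do not determine the logarithmic factor for nonuniform content with $r\le4$. Theorem 3 identifies the threshold for growing rank, but not the exact rate beyond it.

## A Notation, Cited Tools, and Proof Roadmap

For a set, $|\cdot|$ denotes volume and $^\circ$ denotes the polar. We use the following published facts.

**(F1) Gaussian Poincaré inequalities.** For a Lipschitz function $g$ of a standard Gaussian vector, $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ and $\mathbb E|g-\mathbb Eg|\le\sqrt{\pi/2}\,\mathbb E|\nabla g|$. Also, $g-\mathbb Eg$ is subgaussian with parameter $\operatorname{Lip}(g)$. In particular, $J,K\le1$.

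**(F2) Brascamp & Lieb (1976).** Let $\pi$ have density proportional to $e^{-V}$ on a convex body, with $V$ smooth and $\nabla^2V\succ0$. Then $\operatorname{Var}_\pi g\le\int\langle(\nabla^2V)^{-1}\nabla g,\nabla g\rangle\,d\pi$ for smooth $g$.

**(F3) Paouris & Valettas (2018).** There is an absolute $c_0>0$ such that every square-integrable convex function $g$ of a standard Gaussian vector satisfies
$$\Pr\{g\le\mathbb Eg-t\sqrt{\operatorname{Var}g}\}\le e^{-c_0t^2},\qquad t>1,$$
whenever $\operatorname{Var}g>0$. Hence $\|(g-\mathbb Eg)_-\|_4\lesssim\sqrt{\operatorname{Var}g}$.

**(F4) John, Mahler, and Rogers–Shephard** (see Schneider, 2014). Every convex body in $\mathbb R^r$ has an affine image between $B_1$ and $B_r$. Every convex body $P$ satisfies $|P|\,|(P-P)^\circ|\ge c_r>0$.

**(F5) Approximate subgradients** (Rockafellar, 1970, §23). For finite convex $g$ and $h>0$, the set
$$\partial_hg(c)=\{\xi:\ g(x)\ge g(c)+\langle\xi,x-c\rangle-h\ \text{ for all }x\}$$
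has support function $u\mapsto\inf_{t>0}\{g(c+tu)-g(c)+h\}/t$.

In the upper bounds we may assume that $f$ is smooth with bounded derivatives of every positive order. Convolution with a narrow Gaussian preserves convexity and the Lipschitz constant and converges uniformly to $f$, and our bounds are continuous in $\varepsilon$.

**Proof map.** Appendix B separates the part of $f$ that is linear in style and bounds its spectrum. Appendix C constructs a local averaging operator and proves Theorem 1. Appendix D verifies the examples, and Appendix E proves Theorems 3–4.

## B Covariance Structure of a Convex Outcome

### B.1 Linear and Nonlinear Style Dependence

Define
$$b(c)=\mathbb E\nabla_zf(c,S)=\mathbb E\{f(c,S)S\},\qquad H(c)=\mathbb E\nabla_z^2f(c,S),$$
and let $\bar b,\bar H$ be their $\nu$-averages. Put
$$k(c,c')=\operatorname{Cov}\{f(c,S),f(c',S)\},\qquad k_+(c,c')=k(c,c')-\langle b(c),b(c')\rangle .$$

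**Lemma B.1 (Positivity; Hu, 1997).** *We have $0\le k_+\le1$. With $J_+=\iint k_+\,d\nu\,d\nu$,*
$$J=|\bar b|^2+J_+,\qquad \|\bar H\|_F^2\le2J_+ .$$

*Proof.* Let $S_\rho$ be a $\rho$-correlated copy of $S$. Taylor's formula for $\rho\mapsto\mathbb E\{f(c,S)f(c',S_\rho)\}$ gives
$$k_+(c,c')=\int_0^1(1-\rho)\,\mathbb E\operatorname{tr}\{\nabla_z^2f(c,S)\nabla_z^2f(c',S_\rho)\}\,d\rho\ \ge0 .$$
The kernel $k_+$ is the covariance of the Hermite components of degree at least two, so $k_+\le1$ by (F1). Integrating $k$ gives the formula for $J$. The degree-two component of $\mathbb E(f\mid S)$ has variance $\|\bar H\|_F^2/2$. ∎

Set $K^\circ=K-|\bar b|^2$. For every $\beta\in\mathbb R^s$,
$$\int\operatorname{Var}\{f(c,S)-\langle\beta,S\rangle\}\,d\nu=K^\circ+|\bar b-\beta|^2,\qquad \int|b-\bar b|^2d\nu\le K^\circ.\tag{B.1}$$

### B.2 Spectrum of the Linear Part

From here through Section C.2, $\nu$ is uniform on a convex body $\Omega$ with $B_1\subset\Omega\subset B_r$, and constants depend only on $r$.

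**Lemma B.2 (Eigenvalue decay).** *The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\operatorname{Cov}_\nu(b)$ satisfy*
$$\sum_jj^{4/r}\lambda_j^2\lesssim J_+ .$$

*Proof.* Fix $N\ge1$. We first approximate $\phi$ by $N$ tangent planes, as in Dudley (1974) and Bronshtein & Ivanov (1975).

The map $\zeta(c)=c+\nabla\phi(c)$ sends $\Omega$ into $B_{r+1}$. Choose at most $N$ points $c_i\in\Omega$ whose images form a $\delta$-net of $\zeta(\Omega)$, with $\delta\asymp N^{-1/r}$. Let $\ell_i$ be the tangent plane at $c_i$. If $|\zeta(c)-\zeta(c_i)|\le\delta$, then
$$0\le\phi(c)-\ell_i(c)\le\langle\nabla\phi(c)-\nabla\phi(c_i),c-c_i\rangle\le\delta^2/4=:h .$$
Partition $\Omega$, up to null sets, into the convex cells $Q_i$ on which $\ell_i$ is largest, discarding repeated planes. Then $0\le\phi-\ell_i\le h$ on $Q_i$.

Fix $\theta\in\mathbb R^s$ and put $b_\theta=\langle b,\theta\rangle$. Averaging the Hessian of $f$ over $S$ gives
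$$\begin{pmatrix}\nabla^2\phi&\nabla b_\theta\\ \nabla b_\theta^\top&\theta^\top H\theta\end{pmatrix}\succeq0.\tag{B.2}$$
Thus $\langle(\nabla^2\phi+\eta I)^{-1}\nabla b_\theta,\nabla b_\theta\rangle\le\theta^\top H\theta$ for every $\eta>0$. Apply (F2) on $Q_i$ with $V=(\phi-\ell_i+\eta|c|^2/2)/h$ and let $\eta\downarrow0$. The limiting weight $e^{-V}$ lies in $[e^{-1},1]$, so
$$\inf_{t\in\mathbb R}\int_{Q_i}(b_\theta-t)^2d\nu\le e\,h\int_{Q_i}\theta^\top H\theta\,d\nu .$$

Let $\Pi$ average over cells. Summing over $i$ yields
$$\operatorname{Cov}_\nu(b)\preceq\operatorname{Cov}_\nu(\Pi b)+e\,h\,\bar H .$$
The first matrix on the right has rank at most $N-1$. Weyl's inequality gives $\lambda_{2N}\le\lambda_{2N-1}\lesssim N^{-2/r}\lambda_N(\bar H)$. Square this bound, multiply by $N^{4/r}$, sum over $N$, and apply Lemma B.1. ∎

## C Local Averaging and the Upper Bound

For $0<v\le1/2$, put $\Lambda(v)=\sum_{1\le j\le1/v}j^{-4/r}$. Its order is $1$ for $r\le3$, $\log(1/v)$ for $r=4$, and $v^{4/r-1}$ for $r\ge5$.

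### C.1 An Averaging Operator Adapted to the Content Regression

**Lemma C.1 (Averaging at fixed volume).** *There is $v_r\in(0,1/2]$ such that the following holds for $0<v\le v_r$. There are a Markov operator $Tg(c)=\int t(c,c')g(c')\,d\nu(c')$ on $\Omega$ and a function $h:\Omega\to(0,1]$ with these properties:*

1. *$t\lesssim1/v$, and $T$ has norm $\lesssim1$ on $L^2(\nu)$.*
2. *$Tg\ge g-2rh$ for every convex 1-Lipschitz $g:\mathbb R^r\to\mathbb R$, and $T\phi\le\phi+(2r+1)h$.*
3. *$\int h^2d\nu\lesssim v\Lambda(v)$.*

*Proof.* Let $\|\cdot\|_\Omega$ be the gauge of $\Omega$. The function
$$G(x)=\phi(x)+(\|x\|_\Omega-1)_++\sqrt{1+|x|^2}$$
is strictly convex and 3-Lipschitz. Define the symmetric convex bodies
$$M_h(x)=\{u:\ G(x+u)+G(x-u)-2G(x)\le h\}.$$
They increase with $h$, contain $B_{h/6}$, and shrink to $\{0\}$ as $h\downarrow0$. Their volume is continuous in $h$, because $M_{\lambda h}\subset\lambda M_h$ for $\lambda\ge1$. For $v\le|B_{1/6}|$ and $c\in\Omega$, let $h(c)\in(0,1]$ be the least $h$ with $|M_h(c)|=v$.

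Let $\widetilde T(c,\cdot)$ be uniform on $c+\frac12M_{h(c)}(c)$. Every $x$ in this set has $\|x\|_\Omega\le1+h(c)$. Fold it into $\Omega$ by
$$\iota(x)=x/\max(1,\|x\|_\Omega)^2,$$
which moves $x$ by at most $2rh(c)$. Let $T(c,\cdot)$ be the image of $\widetilde T(c,\cdot)$ under $\iota$. By symmetry, $\widetilde Tg\ge g$ for convex $g$, and $\widetilde T\phi\le\phi+h$. This proves property 2.

*Step 1: bounded overlap.* We use the overlap argument for Macbeath regions (Ewald et al., 1970). Suppose $x=c+u/2$, with $u\in M_h(c)$ and $h=h(c)$. Subtract from $G$ a supporting plane at $c$, obtaining $g\ge0$ with $g(c)=0$. Then $g(c\pm u)\le h$ and $g(x)\le h/2$.

Since $g(c+u)+g(c)-2g(x)\le h$, we have $c\in x+M_h(x)$. If $u'\in M_h(x)$, then $g(x+u')+g(x-u')\le2h$. The identity
$$c\pm\tfrac23u'=\tfrac23(x\pm u')+\tfrac13(c-u)$$
gives $g(c+\frac23u')+g(c-\frac23u')\le2h$, and hence $u'/3\in M_h(c)$. Thus $|M_{h(c)}(x)|\le3^rv$.

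For fixed $x$ the sets $M_h(x)$ are nested. Therefore all centers $c$ whose averaging set contains $x$ lie in a set of volume at most $3^rv$. The Lebesgue density of $\widetilde T$ is at most $2^r/v$, so its integral over $c$ is at most $6^r$.

The map $\iota$ is the identity on $\Omega$. On $\{1<\|x\|_\Omega\le2\}$ it is injective, with absolute Jacobian $\|x\|_\Omega^{-2r}\ge4^{-r}$. Hence $t\lesssim1/v$ and $\int t(c,c')\,d\nu(c)\lesssim1$. Since $(Tg)^2\le T(g^2)$, property 1 follows.

*Step 2: few points have large depth.* We use a Mahler-volume comparison, an idea from polytope approximation (Arya et al., 2012). Fix $h>0$ and $c\in\Omega$, normalize $G$ to $g$ as above, and let $P=\partial_hg(c)$. This is a translate of $\partial_hG(c)$ that contains the origin.

If $u\notin M_h(c)$, then $g(c+u)>h/2$ after possibly replacing $u$ by $-u$. It follows that $\{g(c+tu)+h\}/t\ge h/2$ for all $t>0$. By (F5), the support function of $P-P$ at $u$ is at least $h/2$. Thus $M_h(c)$ contains the interior of $(h/2)(P-P)^\circ$. In particular $P$ has nonempty interior, and (F4) gives
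$$|M_h(c)|^{-1}\lesssim h^{-r}|\partial_hG(c)|.\tag{C.1}$$

To integrate this bound, use the parametrization of Minty (1962). For $\xi\in\partial_hG(c)$, put $\zeta=c+\xi\in B_{r+3}$. Let $x(\zeta)$ minimize $G(x)+|x-\zeta|^2/2$, so that $\zeta-x(\zeta)$ is a subgradient at $x(\zeta)$. Adding its subgradient inequality to the inequality defining $\xi$ gives $|c-x(\zeta)|^2\le h$. The volume-preserving substitution $(c,\xi)\mapsto(c,\zeta)$ therefore shows that
$$\int_\Omega|\partial_hG(c)|\,dc\lesssim h^{r/2}.$$
By (C.1) and Markov's inequality,
$$\nu\{c:h(c)>h\}\le\nu\{c:|M_h(c)|\le v\}\lesssim vh^{-r/2}.$$
Finally, $\int_0^1h\min(1,vh^{-r/2})\,dh\lesssim v\Lambda(v)$, which proves property 3. ∎

### C.2 Uniform Content

**Proposition C.1 (Bridge on a convex body).** *If $J_+\le\varepsilon\le1$, then $K^\circ\lesssim\omega_r(\varepsilon)$.*

*Proof.* Subtract $\langle\bar b,z\rangle$ from $f$. This preserves convexity, the Lipschitz bound in $c$, and the objects $\phi$, $k_+$ and $\operatorname{Cov}_\nu(b)$. Now $\bar b=0$ and $K^\circ=\|\sigma\|^2$, where $\sigma(c)^2=k(c,c)$ and $\|\cdot\|$ is the $L^2(\nu)$ norm.

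Take $T,h$ from Lemma C.1, and let $T$ act on the content argument. For fixed $c$, set
$$D=Tf(c,S)-f(c,S)+2rh(c).$$
Then $D\ge0$, $\mathbb ED\lesssim h(c)$, and $\|D\|_2\lesssim(h+\sigma+T\sigma)(c)$. Because $D$ is nonnegative, only the lower tail of $f(c,S)$ can make their covariance negative. Hölder's inequality and (F3) give
$$-\operatorname{Cov}\{f(c,S),D\}\le\|(f(c,S)-\phi(c))_-\|_4\,\|D\|_{4/3}\lesssim\sigma(c)\,(\mathbb ED)^{1/2}\|D\|_2^{1/2}.$$
The left side equals $\sigma(c)^2-\int t(c,c')k(c,c')\,d\nu(c')$. Integrating over $c$ and using $\|T\sigma\|\lesssim\|\sigma\|$, we obtain
$$\|\sigma\|^2-\iint tk\,d\nu\,d\nu\lesssim\|\sigma\|\,\|h\|^{1/2}(\|h\|+\|\sigma\|)^{1/2}.$$
Young's inequality and property 3 yield
$$K^\circ\le2\iint tk\,d\nu\,d\nu+O\{v\Lambda(v)\}.\tag{C.2}$$

Since $k_+\ge0$, we have $\iint tk_+\lesssim\varepsilon/v$. For the linear part, write
$$\langle b(c),b(c')\rangle=\sum_j\lambda_je_j(c)e_j(c')$$
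with $e_j$ orthonormal in $L^2(\nu)$, and put $\tau_j=\langle e_j,Te_j\rangle$. Property 1 gives $|\tau_j|\lesssim1$ and $\sum_j\tau_j^2\le\iint t^2\lesssim1/v$. Splitting the sum at $j=1/v$ shows that $\sum_jj^{-4/r}\tau_j^2\lesssim\Lambda(v)$. By Cauchy–Schwarz and Lemma B.2,
$$\sum_j\lambda_j\tau_j\lesssim\sqrt{\varepsilon\Lambda(v)}\le\varepsilon/v+v\Lambda(v).$$
Thus (C.2) becomes $K^\circ\lesssim\varepsilon/v+v\Lambda(v)$. Take $v=v_r\sqrt\varepsilon$ for $r\le3$, $v=v_r\sqrt{\varepsilon/L}$ for $r=4$, and $v=v_r\varepsilon^{r/(r+4)}$ for $r\ge5$. ∎

### C.3 Proof of Theorem 1

We have $K\le\varepsilon+K^\circ$ and $J_+\le\varepsilon$. For uniform content, apply (F4) and Proposition C.1, dividing $f$ by a constant to restore the Lipschitz bound.

For general $\nu$, take $p$ upper semicontinuous and translate so that its maximum $p_0$ is at the origin. For $j\ge1$, let $\nu_j$ be uniform on the convex body $\Omega_j=\{p\ge p_0e^{-j}\}$. Log-concavity gives $\Omega_1\subset\Omega_j\subset j\Omega_1$. Consequently, as measures,
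$$\nu\lesssim\sum_{j\ge1}j^re^{-j}\nu_j,\qquad \nu_j\lesssim e^j\nu,\qquad \nu_1\le j^r\nu_j .$$
Positivity of $k_+$ gives $J_+(\nu_j)\lesssim e^{2j}\varepsilon$. Normalizing $\Omega_j$ by (F4) multiplies the Lipschitz constant by $O(j)$. Hence
$$K^\circ(\nu_j)\lesssim j^2\omega_r(1\wedge e^{2j}\varepsilon).$$

Take $\beta=\bar b(\nu_1)$. By Jensen's inequality and (B.1), $|\bar b(\nu_j)-\beta|^2\le j^rK^\circ(\nu_j)$. Applying (B.1) to $\nu$ and to each $\nu_j$ gives
$$K^\circ(\nu)\lesssim\sum_{j\ge1}j^{2r+2}e^{-j}\,\omega_r(1\wedge e^{2j}\varepsilon).$$
For $r\ge5$ we have $8/(r+4)<1$, so the sum is $O(\varepsilon^{4/(r+4)})$. For $r\le4$, each term with $j\le L$ is at most $L^{2r+2}\sqrt{\varepsilon L}$, and the remaining terms sum to $O(\varepsilon L^{2r+2})$. ∎

## D Proof of Theorem 2

After an affine change of content coordinates, $p$ is bounded above everywhere and bounded below on $B_1$. Undoing this change and dividing $f$ by a constant affects only constants. It suffices to treat small $\varepsilon$, since one fixed example then serves all larger values.

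### D.1 Rank at Least Five

Use (1), for which $s\lesssim\delta^{-r}$. Since $|u_j|\le1/2$,
$$\phi_0(c)-\ell_j(c)\ge\max_{|u|\le1/2}\{\langle u,c-u_j\rangle-|u|^2/2\}\ge\tfrac12\min(|c-u_j|,\tfrac12)^2 .$$
The set $E_j(z)$ on which the $j$th affine function attains the maximum therefore has $\nu\{E_j(z)\}\lesssim(\delta^2|z_j|)^{r/2}$. This bound is trivial when $\delta^2z_j\ge1/8$. By (F1),
$$J\le\delta^4\sum_j\mathbb E\,\nu\{E_j(S)\}^2\lesssim\delta^{r+4}.$$

Fix $c\in B_{1/4}$ and take $\delta$ small. The event $f(c,S)=\phi_0(c)$ has probability
$$\prod_j\Phi\big(|c-u_j|^2/(2\delta^2)\big)\gtrsim1,$$
because each factor is at least $1/2$ and their deficits from one have a uniformly bounded sum over the lattice.

Some $u_j$ lies within $\delta\sqrt r/2$ of $c$. On the event $S_j\ge1+r/8$ we then have $f(c,S)\ge\phi_0(c)+\delta^2$. Both events have probability bounded below, so $\mathbb E|f(c,S)-\phi(c)|\gtrsim\delta^2$. Thus $\mathbb E|R|\gtrsim\delta^2$. Choose $\delta$ to be a small constant multiple of $\varepsilon^{1/(r+4)}$.

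### D.2 Rank at Most Four

Use (2). Let $Q$ range over the dyadic subcubes of generations $1,\dots,n$ of a fixed cube inside $B_{1/2}$. Take $n=1$ for $r\le3$ and $n=\lfloor\log_{256}(1/a)\rfloor$ for $r=4$. For small $a$, both choices give $a\le4^{-4n}$ and $s\lesssim16^n$.

For $Q$ of generation $i$, choose a smooth $\psi_Q$ supported inside $Q$ with
$$\int\psi_Q\,d\nu=0,\qquad\int\psi_Q^2\,d\nu\gtrsim2^{-ri},\qquad\|\nabla^l\psi_Q\|_\infty\lesssim2^{il}\quad(l=0,1,2).$$
A weighted difference of two disjoint rescaled bumps has these properties, because $p\asymp1$ on $B_1$.

Let $\lambda(z)=\max_{l\le2}\|\nabla^lV_z\|_\infty$. Then $\lambda(z)\lesssim a4^n\max_Q|z_Q|$, so
$$\mathbb E\lambda(S)^6\lesssim a^64^{6n}s\lesssim a^4.\tag{D.1}$$
We claim that, uniformly in $c$ and $z$,
$$f(c,z)=\phi_0(c)+V_z(c)+\tfrac12|\nabla V_z(c)|^2+O(\lambda^3).\tag{D.2}$$
There are three cases.

- If $\lambda\ge1/8$, the claim follows from $|f-\phi_0|\le\lambda$.
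- If $\lambda<1/8$ and $|c|>1/2$, the objective in (2) is concave and $V_z$ vanishes near the unperturbed maximizer. Hence $f=\phi_0$.
- If $\lambda<1/8$ and $|c|\le1/2$, write $u=c+u'$. The objective lies between the two quadratics $\phi_0(c)+V_z(c)+\langle\nabla V_z(c),u'\rangle-(1\pm\lambda)|u'|^2/2$. Their maximizers are feasible, and their maxima give (D.2).

Average (D.2) over $C$. The linear term vanishes, and (D.1) gives
$$J\lesssim a^4(\|\Gamma\|_F^2+1),\qquad \Gamma_{QQ'}=\int\langle\nabla\psi_Q,\nabla\psi_{Q'}\rangle\,d\nu .$$
Only nested cubes contribute. For generations $i\ge i'$, their entry is $O(2^{-ri+i+i'})$. Therefore
$$\|\Gamma\|_F^2\lesssim\sum_{i'\le i\le n}2^{-ri}4^{i+i'}\lesssim\sum_{i\le n}2^{(4-r)i}\lesssim n,$$
and $J\lesssim a^4n$.

Given $C=c$, the variable $V_S(c)$ is centered Gaussian with variance $a^2W(c)$, where $W=\sum_Q\psi_Q^2$. We have $W\lesssim n$ and $\int W\,d\nu\gtrsim n$, so $\mathbb E|V_S(C)|\gtrsim a\sqrt n$. By (D.1), the last two terms of (D.2) have $L^1$ norm $O(a^{4/3})$. Hence $\mathbb E|R|\gtrsim a\sqrt n$.

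Choose $a^4$ to be a small multiple of $\varepsilon$ for $r\le3$, and of $\varepsilon/L$ for $r=4$. In the latter case $n\asymp L$. These choices give $J\le\varepsilon$ and $\mathbb E|R|\gtrsim\sqrt{\omega_r(\varepsilon)}$.

### D.3 Nondegeneracy of the Content Regression

In (1), $\|\phi-\phi_0\|_\infty\le\delta^2\mathbb E\max_j|S_j|\to0$. In (2), $\|\phi-\phi_0\|_\infty\le\mathbb E\lambda(S)\to0$. Since $\phi_0(C)$ is not constant, the last assertion of Theorem 2 follows. ∎

## E Growing Rank and Wald Coverage

### E.1 Proof of Theorem 3

*Upper bound.* Constants in this part are absolute. Let $\Pi$ project onto polynomials in $c$ of degree at most $l$ in $L^2(\gamma_r)$. Its rank is $N\le(r+1)^l$. The Hermite components of higher content degree contribute at most $\mathbb E|\nabla_cf|^2/(l+1)$ to $K$. Regarding $k_+$ as an integral operator,
$$K\le\frac1{l+1}+\operatorname{tr}(\Pi k_+)+|\bar b|^2+N\|\operatorname{Cov}(b)\|_{\rm op}.$$
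Since $0\le k_+\le1$, Cauchy–Schwarz gives $\operatorname{tr}(\Pi k_+)\le\sqrt{NJ_+}$.

For a unit vector $\theta$, (B.2) gives $|\nabla b_\theta|^2\le(\Delta\phi)\,\theta^\top H\theta$. Also $|b_\theta|\le1$ and $\mathbb E\Delta\phi=\mathbb E\langle C,\nabla\phi\rangle\le\sqrt r$. By (F1) and Lemma B.1,
$$\operatorname{Var}b_\theta\lesssim\mathbb E|\nabla b_\theta|\le r^{1/4}\|\bar H\|_{\rm op}^{1/2}\lesssim(r\varepsilon)^{1/4}.$$
Thus
$$K\le(l+1)^{-1}+O\{(r+1)^{l+1}\varepsilon^{1/4}\}.$$
Choose $l+1=\lfloor L/\{8\log(r+1)\}\rfloor$ when this is positive, and use $K\le1$ otherwise. This proves the displayed bound and the "if" direction.

*Lower bound.* Fix an even $d\ge2$ and use (3). A standard net argument for Gaussian tensors gives $\kappa_d\ge1$ such that
$$\sup_{|u|\le1}\|\nabla_u^2\langle S,u^{\otimes d}\rangle\|_{\rm op}\le\kappa_d\sqrt r$$
outside an event of probability $e^{-r}$. Take $a=1/(100\kappa_d)$. On the good event, the objective is $\sqrt r$-strongly concave. Its maximizer $u(c,S)$ is then odd and $r^{-1/2}$-Lipschitz in $c$.

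Almost everywhere, $\nabla_zf=a\,u^{\otimes d}$. Let $C'$ be an independent copy of $C$. The Poincaré and subgaussian bounds in (F1) give
$$J\le a^2\,\mathbb E\langle u(C,S),u(C',S)\rangle^d=O_d(r^{-d/2}).$$

Let $u_0(C)$ be the maximizer when $a=0$, namely the projection of $C/(2\sqrt r)$ onto $B_1$. Then $|u_0|\to1/2$ in probability. On the good event, the perturbation has gradient at most $\sqrt r/100$ on $B_1$, so $|u-u_0|\le1/100$. Since $d$ is even, for all large $r$ we obtain
$$K\ge\mathbb E|b(C)|^2\ge\big(a\,\mathbb E\langle u,u_0\rangle^d\big)^2\ge a^28^{-2d}/4 .$$
Dividing $f$ by $\sqrt2$ makes it 1-Lipschitz.

Suppose that $\log(1/\varepsilon_n)/\log(r_n+1)\le M$ along a subsequence. If $r_n\to\infty$ along a further subsequence, choose $d>2M$. The example then has $J\le\varepsilon_n$ eventually, and $K$ stays bounded below. Otherwise $r_n$ is bounded on the subsequence, so $\varepsilon_n$ is bounded below, and $f=\sqrt{\varepsilon_n}\,z_1$ suffices. This proves the "only if" direction. ∎

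### E.2 Proof of Theorem 4

We have $\mathbb E(A+B)=\mathbb EY$. By the central limit theorem, as in Corollary E.1 of Anonymous (2026), the limiting coverage is
$$2\Phi\!\left(\frac{\Phi^{-1}(1-\alpha/2)}{\sqrt{1+\rho}}\right)-1,\qquad\rho=\frac{2\operatorname{Cov}(A,B)}{\operatorname{Var}A+\operatorname{Var}B}.$$
The undercoverage is nonpositive for $\rho\le0$ and is comparable to $\rho$ on $[0,1]$.

The generator does not see $Y$, so $\operatorname{Cov}(A,B)=\operatorname{Cov}(A,R)$. Since $\operatorname{Var}B=1+K$,
$$|\rho|\le\frac{2\sqrt{K\operatorname{Var}A}}{\operatorname{Var}A+1}\le\sqrt K .$$
This proves the upper bound.

For the lower bound, take $f$ from Theorem 2 and add independent standard Gaussian noise. Split $\nu=(\nu_++\nu_-)/2$ according to whether $\phi$ lies above or below its median, dividing ties as needed. Let $\xi$ be the sign of $R-\operatorname{med}R$, with ties randomized so that $\xi$ is fair.

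The generator computes $\xi$ from $X$ and draws its $m$ contents independently from $\nu_\xi$. Each has marginal law $\nu$, so $w\equiv1$. Moreover,
$$\operatorname{Cov}(A,R)=\mathbb E|\phi(C)-\operatorname{med}\phi(C)|\cdot\mathbb E|R-\operatorname{med}R| .$$
Because $\mathbb ER=0$, the last factor is at least $\mathbb E|R|/2$. Theorem 2 therefore gives $\operatorname{Cov}(A,R)\gtrsim\sqrt{\omega_r(\varepsilon)}$. Finally, $\operatorname{Var}A\le\operatorname{Var}\phi(C)\lesssim1$ and $\operatorname{Var}B\le2$. Hence $\rho\gtrsim\sqrt{\omega_r(\varepsilon)}$. ∎
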